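\documentclass[11pt,reqno]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}\newcommand{\E}{\mathbb E}\renewcommand{\P}{\mathbb P}
\newcommand{\cE}{\mathcal E}\newcommand{\cS}{\mathcal S}\newcommand{\cG}{\mathcal G}
\newcommand{\1}{\mathbf 1}\newcommand{\ls}{\lesssim}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}\DeclareMathOperator{\diag}{diag}

\title[Optimal Recovery of Point Clouds]{Optimal Recovery of Point Clouds\\ from Noisy Geometric Graphs}
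\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how accurately a point cloud can be recovered in the Signal+Noise Graph Model of Brailovskaya, Cook and Poinelli. Here $n$ points of $\R^d$ are perturbed by Gaussian noise, and one observes which pairs have inner product above a threshold giving edge density $p$. For every cloud of squared radius at most $c/\sqrt{d\log(1/p)}$, a polynomial-time algorithm recovers the centered Gram matrix with an operator norm error that is minimax optimal up to an absolute constant. No spectral gap, rank or tail condition is needed, and $d$ may exceed $n$. When $d$ is at least a fixed power of the average degree, we also show that uniformly consistent recovery breaks down at squared radius of order exactly $\log(np)/\sqrt{d\log n}$.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

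\section{Introduction}

Data are often modeled as a simple geometric object seen through high-dimensional noise. When a smooth kernel matrix of the observations is available, spectral methods can recover the object \cite{DM}. A network gives coarser information, since it records only whether two observations are similar. The basic model for this situation is the high-dimensional random geometric graph, for which the detection of geometry was studied in \cite{BDER}.

Li and Schramm \cite{LS} analyzed spectral recovery when the latent points come from a mixture of two Gaussians. Fernandez and Zhu \cite{FZ} sharpened their estimates for isotropic points and proved exact recovery of the mixture labels. Mao and Muthukumar \cite{MM} treated anisotropic Gaussian points in dense graphs, and Mao, Wu and Xu \cite{MWX} treated smooth kernels. In the other direction, Mao and Zhang \cite{MZ} showed that isotropic points cannot be recovered once $d\gtrsim np\log(1/p)$. All of these works concern specific latent distributions.

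The closest work to ours is that of Brailovskaya, Cook and Poinelli \cite{BCP}, who allow a deterministic clean cloud $x_1,\dots,x_n\in\R^d$ underneath the noise. Let $X$ have rows $x_i^\top$, and let $\mu_1^2\ge\mu_2^2\ge\cdots$ be the eigenvalues of $\Sigma=\frac1nX^\top X$. Their main theorem assumes $\log^{16}n\ll d<n$, $np\gg\log^{18}n$, $p\le0.49$ and
\begin{equation}\label{bcp-hyp}
\max_i\|x_i\|^2\ls\Tr\Sigma\le\frac1{\sqrt d\log^2n},\qquad \mu_k^2\gg\frac1d,\qquad \sum_{i>k}\mu_i^2\ll\min\Big(\frac1d,p^3\Big).
\end{equation}
It bounds the operator norm error in the Gram matrix of a $k$-dimensional spectral embedding by a power of $\log n$ times
\begin{equation}\label{bcp-bd}
\frac{n\mu_1}{\sqrt d}+\frac{\mu_1^2}{\mu_k^2}\bigg(n\sqrt d\,\mu_1^2\Tr\Sigma+\sqrt{\frac n{dp}}+\frac n{p\sqrt d}\Big(\sum_{i>k}\mu_i^2\Big)^{1/4}\bigg).
\end{equation}
(The cloud must also be approximately centered; see Remark \ref{rmk:center}.) They give no lower bound, and leave open whether their cap on the signal strength is optimal.

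In this work we replace \eqref{bcp-hyp} by a single, weaker bound on $\max_i\|x_i\|$, and we replace \eqref{bcp-bd} by
\[
\frac{n\mu_1}{\sqrt d}+\frac nd+\sqrt{\frac n{dp\log(1/p)}},
\]
with no hidden logarithms (Theorem \ref{thm:main}). Thus the condition number, the tail term and the linearization error $n\sqrt d\mu_1^2\Tr\Sigma$ all disappear. Only the last of these improvements needs a new algorithm. Theorem \ref{thm:lower} shows that the new rate is optimal, even among clouds of rank one. Theorem \ref{thm:cap} locates the true cap on the signal strength, up to a constant factor, whenever $d$ is at least a fixed power of $np$.

The main step is a sharp concentration estimate for the adjacency matrix in the presence of an arbitrary signal. We condition on the lengths of the noise vectors, as in \cite{LS}, and decouple, as in \cite{KRM,FZ}. We then smooth the threshold at all scales and apply the Maurey--Pisier rotation argument \cite{Pis}. This reduces the problem to Gaussian matrices with independent entries, for which sharp bounds are known \cite{BvH}. The lower bound uses the entropy of the graph, as does \cite{MZ}. To make that idea work for a rank-one signal, we represent one strong coordinate as a random number of noise coordinates.

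\subsection{Notation}
Throughout, $n$ is sufficiently large, and
\[
L:=\log n,\qquad \ell:=\log(1/p).
\]
The constants $C,c$, and those implicit in $\ls$, $\asymp$ and $O(\cdot)$, are absolute. Terms $o(\cdot)$ are uniform as $n\to\infty$. We write \emph{w.o.p.} for ``with probability $1-O(n^{-50})$''. In each such statement the exponent can be increased by enlarging constants, so we take union bounds over pairs of vertices without comment.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Set $J=\1\1^\top$ and $H=I-J/n$. Scalar functions act entrywise on matrices, and $\odot$ is the entrywise product. For symmetric $S$, the matrix $[S]_k$ keeps the positive parts of the $k$ largest eigenvalues and sets the others to zero. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\Psi=1-\Phi$.

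The max-norm of an $n\times n$ matrix is
\[
\gamma_2(U):=\min\big\{\max_i\|a_i\|\max_j\|b_j\|:\ U_{ij}=\ip{a_i}{b_j}\text{ for all }i,j\big\}.
\]
Its balls are described by semidefinite constraints, and it satisfies the standard inequalities
\begin{equation}\label{gamma2}
|U_{ij}|\le\gamma_2(U),\qquad \|U\|_*\le n\gamma_2(U),\qquad \|U\odot V\|\le\gamma_2(U)\|V\|.
\end{equation}

\subsection{AI usage disclosure}
This paper, including its proofs, was written by an AI system.

\section{Model setup and results}

\subsection{The Model}

\begin{defn}[Signal+Noise Graph Model \cite{BCP}]
Fix $x_1,\dots,x_n\in\R^d$ and $p\in(0,1)$. Let $y_i=x_i+z_i$, with independent $z_i\sim N(0,I_d/d)$. We observe the adjacency matrix
\[
A_{ij}=\1(\ip{y_i}{y_j}\ge\tau)\quad(i\ne j),\qquad A_{ii}=0,
\]
where $\tau$ is chosen so that the expected edge density is $p$.
\end{defn}

We set
\[
\rho:=\max_i\|x_i\|,\qquad \Gamma:=HXX^\top H.
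\]
The matrix $\Gamma$ determines the cloud up to a rigid motion, and equals $XX^\top$ for a centered cloud. Note that $\mu_1\le\rho$. Our theorems assume
\begin{equation}\label{assu}
d\ge\log^6n,\qquad \frac{\log^3n}n\le p\le0.49.
\end{equation}

\subsection{Embedding algorithms}
Let $\hat p$ be the observed edge density and $\hat t=\Psi^{-1}(\hat p)$. (If $\hat p\in\{0,1\}$, all algorithms return zero.) Let $w_0$ be a unit top eigenvector of $A$, and let $P=I-w_0w_0^\top$. The $k$-dimensional spectral embedding $X_G$ of \cite{BCP} is given by
\begin{equation}\label{XG}
X_GX_G^\top=\alpha\,[PAP]_k,\qquad \alpha=\sqrt{\frac{2\pi}{d-k}}\exp\Big(\frac{d-k}{2d}\,\hat t^{\,2}\Big).
\end{equation}
It treats the edge probabilities as linear in the inner products. The next algorithm repeatedly subtracts an estimate of the nonlinear part.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
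\emph{Inputs:} the adjacency matrix $A$ and the dimension $d$.
\begin{enumerate}
\item Set $U_0=0$ and
\[
B=\frac{A-\hat pJ}{\phi(\hat t)},\qquad \psi(x)=\frac{\Phi(x-\hat t)-\hat p}{\phi(\hat t)}-x,\qquad \kappa=\frac1{10(1+|\hat t|)}.
\]
\item For $1\le m\le m_*:=\lceil\log_2n\rceil$, let $U_m$ minimize $\|B-\psi(U_{m-1})-U\|$ over symmetric $U$ with $\gamma_2(U)\le\kappa$.
\item \emph{Output:} $\hat\Gamma=d^{-1/2}HU_{m_*}H$.
\end{enumerate}
\end{minipage}}
\medskip

Each iteration is a semidefinite program, and it suffices to solve it within additive error one. An embedding in $\R^k$ is obtained by factoring $[\hat\Gamma]_k$. Conjugation by $H$ removes degree fluctuations, as in \cite{FZ,MM}.

\subsection{Main results}
Define
\begin{equation}\label{rate}
\cE(\mu):=\frac{n\mu}{\sqrt d}+\frac nd+\sqrt{\frac n{dp\ell}}.
\end{equation}
Below, $c_0>0$ is a sufficiently small absolute constant.

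\begin{theorem}\label{thm:main}
Assume \eqref{assu}, and let $X$ be any cloud with $\rho^2\le c_0/\sqrt{d\ell}$. The following hold with probability $1-O(n^{-10})$.
\begin{enumerate}
\item[(a)] $\|\hat\Gamma-\Gamma\|\ls\cE(\mu_1)$.
\item[(b)] For every $1\le k\le\min(n-1,d/(2\ell))$, the spectral embedding \eqref{XG} satisfies
\[
\|X_GX_G^\top-\Gamma\|\ls\cE(\mu_1)+n\mu_{k+1}^2+\Big(\sqrt{d\ell}\,\rho^2+\frac{k\ell}d\Big)n\mu_1^2.
\]
\end{enumerate}
\end{theorem}

\begin{cor}\label{cor:frob}
On the same event, for every $k\ge1$,
\[
\|[\hat\Gamma]_k-\Gamma\|\ls\cE(\mu_1)+n\mu_{k+1}^2,\qquad
\|[\hat\Gamma]_k-\Gamma\|_F\ls\sqrt k\,\cE(\mu_1)+n\Big(\sum_{i>k}\mu_i^4\Big)^{1/2}.
\]
\end{cor}

Over clouds with $\mu_1\le\mu$, the better of the two estimators $\hat\Gamma$ and $0$ therefore has error $O(\min\{n\mu^2,\cE(\mu)\})$. This is the minimax rate.

\begin{theorem}[Optimality of the rate]\label{thm:lower}
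Assume \eqref{assu} holds for both $p$ and $p/2$, and let $0<\mu^2\le c_0/(2\sqrt{d\ell})$. For every estimator $\tilde\Gamma(A)$ there are a density $p'\in[p/2,p]$ and a rank-one cloud with $\mu_1\le\mu$ and $\rho^2\le c_0/(2\sqrt{d\ell})$ such that, in the model of density $p'$,
\[
\P\Big(\|\tilde\Gamma-\Gamma\|\ge c\min\{n\mu^2,\cE(\mu)\}\Big)\ge c.
\]
\end{theorem}

Our last result concerns stronger signals, for which the edge probabilities are no longer comparable to each other. For a cloud of radius $R$, the trivial error is $nR^2$.

\begin{theorem}[The largest admissible signal]\label{thm:cap}
Assume \eqref{assu} and put $N=\min(np,d)$. There are constants $c_1,C_1>0$ with the following properties.
\begin{enumerate}
\item[(a)] Suppose
\[
\frac{c_0}{\sqrt{d\ell}}\le R^2\le\frac{c_1\log N}{\sqrt{d\log(N/p)}}.
\]
A convex program with inputs $A,d,R$ returns $\check\Gamma$ such that, for every cloud with $\rho\le R$, we have $\|\check\Gamma-\Gamma\|_F\ls N^{-1/10}nR^2$ with probability $1-O(n^{-10})$.
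\item[(b)] Suppose
\[
\frac{C_1\log(np)}{\sqrt{d\log n}}\le R^2\le\frac1{\log^2n}.
\]
For every estimator $\tilde\Gamma(A)$ there is a centered rank-one cloud with $\mu_1\asymp\rho=R$ for which $\P(\|\tilde\Gamma-\Gamma\|\ge cnR^2)\ge1/4$.
\end{enumerate}
\end{theorem}

\begin{remark}[On the signal strength]
If $d\ge(np)^\varepsilon$ with $\varepsilon\in(0,1]$, the upper limit in (a) is at least $c_1\varepsilon\log(np)/\sqrt{d\log n}$, so (a) and (b) match. For fixed $p$ and $d\ge n^\varepsilon$ the cap is thus of order $\sqrt{\log n/d}$, which exceeds the one in \eqref{bcp-hyp} by a factor $\log^{5/2}n$. We do not determine the cap when $d=(np)^{o(1)}$, and we do not claim that the rate in (a) is optimal.
\end{remark}

\begin{remark}[Comparison with \cite{BCP}]
The hypotheses of \cite{BCP} imply those of Theorem \ref{thm:main}. They also give $\mu_{k+1}^2\le1/d\le\mu_1^2$ and $k/d\le\Tr\Sigma$. Under them, part (b) bounds the error of the algorithm of \cite{BCP} by a constant times
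\[
\frac{n\mu_1}{\sqrt d}+\sqrt{\frac n{dp\ell}}+n\sqrt{d\ell}\,\mu_1^2\Tr\Sigma,
\]
and part (a) removes the last term.
\end{remark}

\begin{remark}[Centering]\label{rmk:center}
With $\bar x=\frac1n\sum_ix_i$ we have $\|XX^\top-\Gamma\|\le2n\mu_1\|\bar x\|$. Hence $\Gamma$ can be replaced by $XX^\top$ in Theorem \ref{thm:main} whenever $\|\bar x\|\ls d^{-1/2}$. Some centering condition is also needed in \cite{BCP}, although none is stated there. Indeed, take $d=\lfloor\sqrt n\rfloor$, $p=1/4$, $k=1$ and $x_i=d^{-3/8}e_1$ for all $i$. Then \eqref{bcp-hyp} holds, and \eqref{bcp-bd} is $O(nd^{-7/8})$. But $\Gamma=0$, so part (b) gives $\|X_GX_G^\top\|\ls nd^{-7/8}$, whereas $\|XX^\top\|=nd^{-3/4}$.
\end{remark}

\subsection{Examples}

\subsubsection{Sphere in $m$ dimensions}
Let the $x_i$ be independent and uniform on the sphere of radius $R$ in $\R^m\subset\R^d$, where $m\le n$ and $m/d\le R^2\le c_0/\sqrt{d\ell}$. Then $\mu_1^2\asymp R^2/m$ w.o.p., by \cite[Theorem 4.6.1]{Ver}. Theorem \ref{thm:main}(a) gives
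\[
\frac{\|\hat\Gamma-\Gamma\|}{\|XX^\top\|}\ls\frac{\sqrt m}{R\sqrt d}+\frac m{R^2\sqrt{npd\ell}}.
\]
The bound of \cite{BCP} has the further term $\sqrt dR^2$. For instance, if $m$ and $p$ are fixed, $d<n$ and $R^2=d^{-0.51}$, the relative error improves from $d^{-0.01}\log^Cn$ to $O(d^{-0.245})$.

\subsubsection{Sinusoid curve without a gap}
Let $d<n/2$ and $x_i=(aj^{-1}\cos(2\pi ij/n))_{j\le d}$. This cloud is centered, with $\mu_j^2=a^2/(2j^2)$ and $\rho^2\le2a^2$. It violates \eqref{bcp-hyp} for every $k$. For $1/d\le a^2\le c_0/(2\sqrt{d\ell})$, Theorem \ref{thm:main}(a) gives relative error $O\big((a^2d)^{-1/2}+(a^4npd\ell)^{-1/2}\big)$.

\section{Proof overviews}

We state the ingredients of Theorem \ref{thm:main} and then deduce it. Set
\[
t=\sqrt d\,\tau,\qquad \Theta=\sqrt d\,XX^\top,\qquad M=\Theta-tJ,\qquad r_i=\|z_i\|,\qquad \Lambda=\diag(r_1^{-1},\dots,r_n^{-1}).
\]
Given $r=(r_i)$, the edge probabilities are close to the entries of $\Phi(\Lambda M\Lambda)$. The main estimate controls
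\[
W:=A-\Phi(\Lambda M\Lambda).
\]

\begin{prop}\label{prop:conc}
Let $d\ge L^6$, $\rho\le1/L$ and $t\in\R$. Suppose that $s\ge0$ satisfies $n\phi(s)\ge L^2$ and $|M_{ij}|\ge s$ for all $i\ne j$. Then, with probability $1-O(n^{-10})$,
\[
\|W\|\ls\sqrt{\frac{n\phi(s)}{1+s}}+n\phi(s)\Big(\mu_1+\frac1{\sqrt d}+(1+s)\rho^2\Big)+L^{3/2}.
\]
\end{prop}

We prove this in Section \ref{sec:conc}. Let $t_p=\Psi^{-1}(p)$, so that $t_p\asymp\sqrt\ell$ and $\phi(t_p)\asymp p\sqrt\ell$. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:param}
Assume \eqref{assu} and $\sqrt d\rho^2\le K\le\sqrt L$. Then $|t-t_p|\le K+o(\ell^{-1/2})$, and w.o.p.
\[
\hat p=(1+o(1))p,\qquad \hat t=t_p+o(\ell^{-1/2}),\qquad \max_i|r_i-1|\ls\sqrt{L/d}.
\]
\end{lemma}

We record three consequences. First, Proposition \ref{prop:conc} applies with $s=\max(t-K,0)$, because
\begin{equation}\label{s}
t_p-2K-o(\ell^{-1/2})\le s\le t_p+o(\ell^{-1/2}),
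\end{equation}
and so $n\phi(s)\gtrsim np\ge L^3$. Second, define
\[
U_*:=\Lambda M\Lambda+\hat tJ=\Lambda\Theta\Lambda+V,\qquad V:=(\hat t-t)J-t(\Lambda J\Lambda-J).
\]
Since $|t|\ls\sqrt L$, on the event of the lemma we have
\begin{equation}\label{feas}
\gamma_2(\Lambda\Theta\Lambda)\le2K,\qquad \gamma_2(V)\le|\hat t-t|+CL/\sqrt d\le K+o(\ell^{-1/2}).
\end{equation}
Third, $HVH=-t(H\Lambda\1)(H\Lambda\1)^\top$ and $\|H\Lambda\1\|^2\ls nL/d$. Hence
\begin{equation}\label{target}
\|HU_*H-\sqrt d\,\Gamma\|\ls\sqrt{L/d}\,\|\Theta\|+nL^{3/2}/d,
\end{equation}
and the same holds with Frobenius norms on both sides.

The last ingredient is that $\psi$ contracts the operator norm on small max-norm balls. Entrywise power series are used for a related purpose in \cite{DMR}.

\begin{lemma}\label{lem:contract}
If $\gamma_2(U),\gamma_2(U')\le\gamma\le\kappa$, then
\[
\|\psi(U)-\psi(U')\|\le2(1+|\hat t|)\gamma\,\|U-U'\|\le\tfrac14\|U-U'\|.
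\]
\end{lemma}

\begin{proof}
We have $\psi(0)=0$ and $\psi'(x)=e^{\hat tx-x^2/2}-1$. So $\psi(x)=\sum_{m\ge2}b_mx^m$, with
\[
\sum_mm|b_m|\gamma^{m-1}\le e^{|\hat t|\gamma+\gamma^2/2}-1\le2(1+|\hat t|)\gamma.
\]
Telescoping and \eqref{gamma2} give $\|U^{\odot m}-U'^{\odot m}\|\le m\gamma^{m-1}\|U-U'\|$. Now sum over $m$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $K=\sqrt d\rho^2\le c_0/\sqrt\ell$ and put $w=\sqrt d\,\cE(\mu_1)\ge1$. By \eqref{s} we have $\phi(s)\asymp\phi(\hat t)\asymp p\sqrt\ell$ and $1+s\asymp\sqrt\ell$. In particular $(1+s)\rho^2\ls d^{-1/2}$. The definitions and Proposition \ref{prop:conc} now give
\begin{equation}\label{B}
B=U_*+\psi(U_*)+W/\phi(\hat t),\qquad \|W\|/\phi(\hat t)\ls w.
\end{equation}
For $c_0$ small, \eqref{feas} gives $\gamma_2(U_*),\gamma_2(V)\le\kappa$. Since $\|\Theta\|=n\sqrt d\mu_1^2$ and $\mu_1\le1/L$, the right side of \eqref{target} is $O(w)$.

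(a) The matrix $U_*$ is feasible at every iteration. By minimality, \eqref{B} and Lemma \ref{lem:contract},
\[
\|U_m-U_*\|\le2\|B-\psi(U_{m-1})-U_*\|\le Cw+\tfrac12\|U_{m-1}-U_*\|.
\]
As $\|U_*\|\le n$, we get $\|U_{m_*}-U_*\|\ls w$. Together with \eqref{target}, this proves (a).

(b) Put $\delta=(\|\Theta\|+w)/n+L/\sqrt d$ and $w'=w+\sqrt\ell K\|\Theta\|$. From $\|\Theta\|\le nK$, $\sqrt\ell\,w\ls n$ and $L^{5/2}\le\sqrt d$ we obtain
\begin{equation}\label{delta}
\sqrt\ell\,n\delta^2\ls w'.
\end{equation}
Next, $\|U_*-(\hat t-t)J\|\ls n\delta$ and $n^{-1}\1^\top B\1=-\hat p/\phi(\hat t)=O(1)$. We evaluate the quadratic form of \eqref{B} at $\1/\sqrt n$ and use $\|\psi(U_*)\|\le\frac14\|U_*\|$. This gives
\[
n|\hat t-t|\le Cn\delta+\tfrac14n|\hat t-t|.
\]
Thus $|\hat t-t|\ls\delta$, and consequently $\gamma_2(V)\ls\delta$ and $\|B\|\ls n\delta$. By Lemma \ref{lem:contract} and \eqref{delta},
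\[
\|\psi(U_*)\|\le\|\psi(U_*)-\psi(V)\|+\|\psi(V)\|\ls\sqrt\ell(K+\delta)\|\Theta\|+\sqrt\ell\,n\delta^2\ls w'.
\]
Hence $\|HBH-\sqrt d\,\Gamma\|\ls w'$.

Now $A/\phi(\hat t)=bJ+B$ with $b=\hat p/\phi(\hat t)\asymp\ell^{-1/2}$. The Davis--Kahan theorem \cite[Corollary 1]{YWS} gives $\|P-H\|\le2\|B\|/(bn)$. Therefore
\[
\Big\|\frac{PAP}{\phi(\hat t)}-HBH\Big\|\le bn\|P-H\|^2+2\|B\|\|P-H\|\ls\sqrt\ell\,n\delta^2\ls w'.
\]
So $S=PAP/(\sqrt d\,\phi(\hat t))$ is within $O(w'/\sqrt d)$ of $\Gamma$. For any symmetric $S$, Weyl's inequality and $\Gamma\succeq0$ give
\begin{equation}\label{trunc}
\|[S]_k-\Gamma\|\le2\|S-\Gamma\|+n\mu_{k+1}^2.
\end{equation}
Finally, $X_GX_G^\top=(1-k/d)^{-1/2}e^{-k\hat t^2/(2d)}[S]_k=(1+O(k\ell/d))[S]_k$. This proves (b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:frob}]
The first bound follows from \eqref{trunc}. For the second, $[\hat\Gamma]_k$ is a closest matrix to $\hat\Gamma$ in Frobenius norm among positive semidefinite matrices of rank at most $k$. Comparing it with $[\Gamma]_k$ and expanding the squares,
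\[
\|[\hat\Gamma]_k-\Gamma\|_F^2\le\|[\Gamma]_k-\Gamma\|_F^2+2\sqrt{2k}\,\|\hat\Gamma-\Gamma\|\,\|[\hat\Gamma]_k-[\Gamma]_k\|_F.
\]
The claim follows from the triangle inequality, since the $i$th eigenvalue of $\Gamma$ is at most $n\mu_i^2$.
\end{proof}

\section{Proof of Proposition \ref{prop:conc}}\label{sec:conc}

\subsection{Setup and overview}
We use the following known results.

\begin{fact}\label{fact}
Let $g_{ij}$ be independent standard normal variables.
\begin{enumerate}
\item[(i)] \cite[Theorem 1.1]{Tro} If $S$ is a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $b$, then $\|S\|\ls\|\E S\|+bL$ w.o.p. This includes sums of nonnegative scalars.
\item[(ii)] \cite[Theorem 3.1]{BvH} For a matrix with at most $n$ rows and columns,
\[
\E\|(b_{ij}g_{ij})\|\ls\max_i\Big(\sum_jb_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_ib_{ij}^2\Big)^{1/2}+\sqrt L\max_{i,j}|b_{ij}|.
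\]
\item[(iii)] (Chevet's inequality \cite[Section 8.7]{Ver}) $\E\|(c_jg_{jk})_{j\le n,k\le d}\|\ls\|c\|_2+\sqrt d\|c\|_\infty$.
\end{enumerate}
\end{fact}

Write $z_i=r_iu_i$ and set
\[
q=n\phi(s),\qquad \nu=\mu_1+d^{-1/2},\qquad \theta_0=L/q\le1/L.
\]
Note that $s^2\le2L$. For $|x|\ge s$ we have $(1+|x|)\phi(x)\ls(1+s)\phi(s)$. So the entrywise estimate of Lemma \ref{lem:link} gives, w.o.p.,
\[
\|\E[A\mid r]-\Phi(\Lambda M\Lambda)\|\ls1+q\big((1+s)\rho^2+d^{-1/2}\big).
\]

For a random matrix $Q$ and a number $a$, write $Q\prec a$ if $\E(\|Q\|-Ca)_+\le Cn^{-15}$ for an absolute constant $C$. By convexity, this relation is preserved under conditional expectation. It can also be summed or integrated against a measure of bounded total mass. By Markov's inequality, it suffices to prove
\[
A-\E[A\mid r]\prec a_*:=\sqrt{q/(1+s)}+q\nu+L^{3/2}.
\]

A matrix with zero diagonal is four times the average of its restrictions to $S\times T$, over all partitions $[n]=S\sqcup T$. Fix a partition, and let $Q=(A_{ij})_{i\in S,j\in T}$. Let $\E_S$ and $\E_T$ denote integration over the directions $(u_i)_{i\in S}$ and $(u_j)_{j\in T}$. Then
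\[
Q-\E[Q\mid r]=(Q-\E_SQ)+\E_S(Q-\E_TQ).
\]
By the symmetry between $S$ and $T$, we only need to show
\begin{equation}\label{goal}
Q-\E_SQ\prec a_*.
\end{equation}

We regard $Q$ as a function of $u=(u_i)_{i\in S}$, with all other variables fixed. Row $i$ depends only on $u_i$. Independently for each $i$, let $u_i'$ be a uniform unit vector orthogonal to $u_i$, and put $u_i(\theta)=\cos\theta\,u_i+\sin\theta\,u_i'$. The pair $(u(\theta),\dot u(\theta))$ has the same law as $(u,u')$. Define a smoothing operator and a random derivative by
\[
\cS_\theta f(u)=\E_{u'}f(u(\theta)),\qquad (G_\theta)_{ij}=\ip{\nabla(\cS_\theta Q_{ij})(u_i)}{u_i'},
\]
where $\nabla$ is the spherical gradient. We will bound $G_\theta$, and then recover $Q-\E_SQ$ by integrating over $\theta$.

\subsection{Parameter estimates}
The event
\begin{equation}\label{good}
\cG_i=\Big\{|r_i-1|\le C\sqrt{L/d},\quad\max_j\sqrt d\,|\ip{z_i}{x_j}|\le C\rho\sqrt L\Big\}
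\end{equation}
depends only on $z_i$ and holds w.o.p. For $\theta\in[0,\pi/2]$, $i\in S$ and $j\in T$, set
\[
\xi_{ij}=\xi_{ij}(\theta)=\sqrt d\,\ip{x_i+\cos\theta\,z_i}{y_j}-t.
\]
Given $z_i$, the entries of row $i$ of $\xi$ are independent Gaussians, with means $M_{ij}+\cos\theta\sqrt d\ip{z_i}{x_j}$ and variance $\|x_i+\cos\theta\,z_i\|^2$. Given $z_j$, the entries of column $j$ are independent Gaussians, with means $M_{ij}+\sqrt d\ip{x_i}{z_j}$ and variance $\cos^2\theta\,\|y_j\|^2$. On $\cG_i$ in the first case and on $\cG_j$ in the second, the mean $m$ and variance $v$ satisfy
\begin{equation}\label{mv}
|m|\ge s-C/\sqrt L,\qquad m^2\ge s^2-C,\qquad v=\cos^2\theta+O(L^{-2}).
\end{equation}

Now fix $\theta\in[\theta_0,\pi/2]$ and write $\sigma=\sin\theta$, so that $L/\sigma\ls q$. Let $\phi_b$ be the $N(0,b)$ density, and put
\[
\bar D_{ij}=\phi_b(\xi_{ij})\ls1/\sigma,\qquad b=\sigma^2(1+1/L).
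\]
Choose a unit vector $f_i\perp u_i$, depending only on $u_i$, with $x_i\in\operatorname{span}(u_i,f_i)$. Let $\zeta_{ij}=\sqrt d\ip{z_j}{f_i}$.

\begin{lemma}\label{lem:sums}
The following hold w.o.p. All row and column sums of $(\bar D_{ij})$ are $O(q)$. Those of $(\bar D_{ij}^2)$ are $O(q\sigma^{-1}e^{-s^2\sigma^2/4}+L\sigma^{-2})$. For every $i\in S$,
\begin{equation}\label{beta}
\Big\|\sum_j\bar D_{ij}x_jx_j^\top\Big\|+\frac1d\sum_j\bar D_{ij}(1+\zeta_{ij}^2)\ls\beta:=q\nu^2+\frac1{\sigma L}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the vertex indexing the row or column, and assume its event \eqref{good}. By \eqref{mv} we have $v+b=1+O(1/L)$ and $v+b/2=1-\sigma^2/2+O(1/L)$. Since $s^2\le2L$, Gaussian convolution gives
\[
\E\bar D_{ij}=\phi_{v+b}(m)\ls\phi(s),\qquad
\E\bar D_{ij}^2=\frac{\phi_{v+b/2}(m)}{\sqrt{4\pi b}}\ls\frac{\phi(s)}\sigma e^{-s^2\sigma^2/4}.
\]
The first two claims follow from Fact \ref{fact}(i). The same fact, applied in the span of the $x_j$, bounds the matrix norm in \eqref{beta} by $C(q\mu_1^2+\rho^2L/\sigma)\ls\beta$.

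Given $z_i$, the variable $\zeta_{ij}$ is standard normal and jointly Gaussian with $\xi_{ij}$. Their covariance is $\ip{x_i}{f_i}$, which has modulus at most $\rho$. If $\eta\sim N(0,b)$ is independent, then
\[
\E\bar D_{ij}\zeta_{ij}^2=\phi_{v+b}(m)\,\E[\zeta_{ij}^2\mid\xi_{ij}+\eta=0]\ls\phi_{v+b}(m)(1+\rho^2m^2)\ls\phi(s).
\]
We have $\max_j\zeta_{ij}^2\le CL$ w.o.p. Applying Fact \ref{fact}(i) to $\bar D_{ij}\min(\zeta_{ij}^2,CL)$ gives $\sum_j\bar D_{ij}\zeta_{ij}^2\ls q+L^2/\sigma\ls d\beta$.
\end{proof}

\subsection{Comparison with independent entries}

\begin{lemma}\label{lem:G}
Uniformly for $\theta\in[\theta_0,\pi/2]$,
\[
G_\theta\prec a(\theta):=\sqrt{\frac q\sigma}\Big(e^{-s^2\sigma^2/8}+\frac1{\sqrt L}\Big)+\frac{\sqrt L}\sigma+q\nu.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the derivative.} Let $\Pi_i$ be the projection onto $u_i^\perp$. Put $\omega=\ip{u_i}{y_j}$ and $h=r_i\|\Pi_iy_j\|=r_i(\|y_j\|^2-\omega^2)^{1/2}$. Then
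\[
\cS_\theta Q_{ij}=F\Big(\frac{\xi_{ij}}{\sigma h}\Big),
\]
where $F$ is the distribution function of $\sqrt d$ times a coordinate of a uniform unit vector in $\R^{d-1}$. Its density is supported on $[-\sqrt d,\sqrt d]$, and satisfies
\[
F'(x)\ls(1-x^2/d)^{(d-4)/2}\le e^{-(1-4/d)x^2/2}.
\]
We differentiate in $\omega$, using $\partial_\omega\xi_{ij}=\sqrt d\,r_i\cos\theta$ and $\partial_\omega h=-r_i^2\omega/h$. Since $|\xi_{ij}|\le\sigma h\sqrt d$ on the support of $F'$, we get
\begin{equation}\label{D}
(G_\theta)_{ij}=D_{ij}\sqrt d\,\ip{u_i'}{y_j},\qquad
|D_{ij}|\le F'\Big(\frac{\xi_{ij}}{\sigma h}\Big)\Big(\frac{r_i}{\sigma h}+\frac{r_i^2|\omega|}{h^2}\Big),
\end{equation}
where $D_{ij}$ does not depend on $u'$. We have $|\omega|\ls\sqrt{L/d}$ and $h^2=1+O(L^{-2})$ w.o.p., and then $|D_{ij}|\ls\bar D_{ij}$.

In all cases, \eqref{D} gives $|D_{ij}|\|\Pi_iy_j\|\ls\sigma^{-1}+|\cot\angle(u_i,y_j)|$. The cotangent has second moment $1/(d-3)$. Hence $\E\|G_\theta\|_F^2\ls n^2/\sigma^2\ls n^4$, and by Cauchy--Schwarz we may discard events of probability $O(n^{-50})$. The same bound shows that $\cS_\theta Q_{ij}$, which is bounded and $C^1$ away from the two poles $\pm y_j/\|y_j\|$, lies in the Sobolev space $H^1$ of the sphere, uniformly in $\theta\ge\theta_0$.

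\emph{Step 2: the covariance of a row.} We claim that w.o.p., for all $i\in S$ and $\lambda\in\R^T$,
\begin{equation}\label{cov}
\Big\|\sum_j\lambda_jD_{ij}\Pi_iy_j\Big\|^2\ls\sum_j(\bar D_{ij}^2+\beta\bar D_{ij})\lambda_j^2.
\end{equation}
Let $\Pi_i'$ be the projection onto $\{u_i,f_i\}^\perp$, and split
\[
\Pi_iy_j=\Pi_ix_j+d^{-1/2}\zeta_{ij}f_i+\Pi_i'z_j.
\]
By Cauchy--Schwarz with weights $\bar D_{ij}$ and by \eqref{beta}, the first two parts contribute $O(\beta\sum_j\bar D_{ij}\lambda_j^2)$.

For the third part, let $R_i=\sum_j\bar D_{ij}$ and $c_j^2=\min(1,d\bar D_{ij}/R_i)$. Then $\|c\|_\infty\le1$ and $\|c\|_2\le\sqrt d$. Given $z_i$, the vectors $\Pi_i'z_j$ are independent of row $i$ of $\xi$, and hence of $c$. By Fact \ref{fact}(iii) and Gaussian concentration, the matrix with rows $c_j\Pi_i'z_j$ has norm $O(1)$ with probability at least $1-e^{-d/2}$. On this event,
\[
\Big\|\sum_j\lambda_jD_{ij}\Pi_i'z_j\Big\|^2\ls\sum_j\frac{\lambda_j^2D_{ij}^2}{c_j^2}\ls\sum_j\Big(\bar D_{ij}^2+\frac{R_i}d\bar D_{ij}\Big)\lambda_j^2.
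\]
Since $R_i/d\ls\beta$, this proves \eqref{cov}.

\emph{Step 3: comparison.} Condition on all the $z_i$, and assume \eqref{cov} and the conclusions of Lemma \ref{lem:sums}. Realize $u_i'$ as the direction of $\Pi_ig_i$, with independent $g_i\sim N(0,I_d)$. Then $\sqrt d\,u_i'=C_d\,\E[\Pi_ig_i\mid u_i']$, where $C_d\le2$ depends only on $d$. So $G_\theta/C_d$ is a conditional expectation of the Gaussian matrix $(D_{ij}\ip{g_i}{\Pi_iy_j})$.

This matrix has independent rows. By \eqref{cov}, the covariance of row $i$ is dominated by the diagonal matrix with entries
\[
b_{ij}^2=C(\bar D_{ij}^2+\beta\bar D_{ij}).
\]
Adding an independent centered Gaussian matrix, we see that it is in turn a conditional expectation of a matrix with independent $N(0,b_{ij}^2)$ entries. By Lemma \ref{lem:sums}, all row and column sums of $(b_{ij}^2)$ are $O(a(\theta)^2)$. Moreover $L\max b_{ij}^2\ls L/\sigma^2+\beta q\ls a(\theta)^2$. The lemma follows from Fact \ref{fact}(ii), Gaussian concentration with Lipschitz constant $\max b_{ij}\ls n$, and Jensen's inequality.
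\end{proof}

\subsection{Proof of \eqref{goal}}
We bound the three terms in
\begin{equation}\label{three}
Q-\E_SQ=(Q-\cS_{\theta_0}^2Q)+(\cS_{\theta_0}^2Q-\cS_{\pi/2}^2Q)+(\cS_{\pi/2}^2Q-\E_SQ).
\end{equation}
Since $u(\theta)$ has the law of $u$, applying $\cS_\theta$ preserves the relation $\prec$.

\emph{Small angles.} The vector $u_i(\theta_0)-u_i$ has length at most $\theta_0$, and its direction is uniform and independent of $y_j$. So w.o.p. the move from $u$ to $u(\theta_0)$ changes each $\xi_{ij}(0)$ by at most $\delta=C\theta_0\sqrt L\le C/\sqrt L$. In that case
\[
|Q_{ij}(u)-Q_{ij}(u(\theta_0))|\le\1(|\xi_{ij}(0)|\le\delta).
\]
By \eqref{mv}, the conditional densities of $\xi_{ij}(0)$ are $O(\phi(s))$ on $[-\delta,\delta]$. By Fact \ref{fact}(i), all row and column sums of these indicators are $O(q\delta+L)=O(L^{3/2})$ w.o.p. The Schur test gives $Q(u)-Q(u(\theta_0))\prec L^{3/2}$. Averaging over $u'$, and using $I-\cS_{\theta_0}^2=(I+\cS_{\theta_0})(I-\cS_{\theta_0})$, we find that the first term of \eqref{three} is $\prec L^{3/2}$.

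\emph{Intermediate angles.} On a single sphere, $\cS_\theta$ multiplies harmonics of degree $k$ by $P_k(\cos\theta)$, where $P_k$ is the Gegenbauer polynomial with $P_k(1)=1$. The operator
\[
\mathcal T_\theta f(u)=\E_{u'}\ip{\nabla f(u(\theta))}{\dot u(\theta)}
\]
is bounded from $H^1$ to $L^2$, and equals $\partial_\theta\cS_\theta$ on polynomials. It therefore multiplies degree $k$ by $\partial_\theta P_k(\cos\theta)$. Comparing harmonic components entry by entry,
\[
\cS_{\theta_0}^2Q-\cS_{\pi/2}^2Q=-2\int_{\theta_0}^{\pi/2}\mathcal T_\theta\cS_\theta Q\,d\theta.
\]
The integrand is a conditional expectation of a matrix with the law of $G_\theta$. By Lemma \ref{lem:G}, the second term of \eqref{three} is $\prec\int_{\theta_0}^{\pi/2}a(\theta)\,d\theta$. This integral is $O(a_*)$, because
\[
\int_0^{\pi/2}\frac{e^{-s^2\sigma^2/8}}{\sqrt\sigma}\,d\theta\ls\frac1{\sqrt{1+s}},\qquad \int_{\theta_0}^{\pi/2}\frac{d\theta}\sigma\ls L,\qquad 1+s\le L.
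\]

\emph{The endpoint.} Let $Q'=\cS_{\pi/2}Q$. The arcs $u_i(\theta)$ almost surely avoid the poles, so
\[
Q'(u')-Q'(u)=\int_0^{\pi/2}\frac d{d\theta}Q'(u(\theta))\,d\theta.
\]
For each $\theta$ the integrand has the law of $G_{\pi/2}$. Hence $Q'(u')-Q'(u)\prec a(\pi/2)\ls a_*$.

Let $\tilde u$ be an independent copy of $u$, and choose $\bar u_i$ uniformly among the unit vectors orthogonal to both $u_i$ and $\tilde u_i$. Each of the pairs $(u,\bar u)$ and $(\tilde u,\bar u)$ has the law of $(u,u')$. Thus $Q'(u)-Q'(\tilde u)\prec a_*$. Averaging over $\tilde u$ gives $Q'-\E_SQ\prec a_*$, and applying $\cS_{\pi/2}$ bounds the third term of \eqref{three}. This proves \eqref{goal} and the proposition.\qed

\section{Proof of Theorem \ref{thm:lower}}

Throughout this section the threshold is fixed at $t=\Psi^{-1}(3p/4)$. Call a cloud \emph{admissible} if it has rank one, $\mu_1\le\mu$ and $\rho^2\le c_0/(2\sqrt{d\ell})$. For $c_0$ small, \eqref{uncond} shows that every admissible cloud has density in $[p/2,0.9p]$ at this threshold. Since $\min(n\mu^2,n/d)\le n\mu/\sqrt d$, it suffices to prove lower bounds of the two orders
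\begin{equation}\label{two}
\min\Big(n\mu^2,\frac{n\mu}{\sqrt d}\Big)\qquad\text{and}\qquad\min\Big(n\mu^2,\sqrt{\frac n{dp\ell}}\Big).
\end{equation}
Our clouds lie on the first coordinate axis, and we identify them with vectors $x\in\R^n$. We will use the inequality
\begin{equation}\label{sep}
\|xx^\top-x'x'^\top\|\ge\tfrac12\|x+x'\|\,\|x-x'\|.
\end{equation}
It holds because $ab^\top+ba^\top$ has eigenvalues $\ip ab\pm\|a\|\|b\|$.

\subsection{The cost of the noise}
Let $m=\lfloor n/2\rfloor$ and $\delta=c\min(\mu,d^{-1/2})$, with $c$ small. For $\omega\in\{\pm1\}^m$, put $x_i=-x_{m+i}=\mu/2+\delta\omega_i$ for $i\le m$, and put $x_n=0$ if $n$ is odd. These clouds are centered and admissible.

By the Varshamov--Gilbert bound there are $e^{c'm}$ sign vectors at mutual Hamming distance at least $m/8$, where $c'>0$ is absolute. By \eqref{sep}, their Gram matrices are separated by $\gtrsim n\mu\delta$. The Kullback--Leibler divergence between any two of the laws of $(y_i)$ is $\frac d2\|x-x'\|^2\le4c^2m$. As $A$ is a fixed function of $(y_i)$, Fano's inequality \cite[Chapter 2]{Tsy} gives the first bound in \eqref{two}.

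\subsection{The cost of thresholding}
Let $h$ denote the binary entropy function, in nats.

\begin{lemma}\label{lem:sign}
Let $y_1,\dots,y_n$ be independent centered Gaussian vectors with covariance $\diag(v,1/d,\dots,1/d)$, where $v\ge1/d$. Let $\xi\in\R^n$ list their first coordinates, and let $\bar p=\P(\ip{y_1}{y_2}\ge\tau)$. Let $A'$ be the graph obtained after changing the sign of $\xi_1$. Then the total variation distance between the laws of $(\xi,A)$ and $(\xi,A')$ is at most $\sqrt{2dv^2nh(\bar p)}$.
\end{lemma}

\begin{proof}
Given $y_2,\dots,y_n$, only the first row of the graph is random. Let $\Delta(b)$ be the total variation distance between its conditional laws for $\xi_1=b$ and $\xi_1=-b$, averaged over $y_2,\dots,y_n$. It suffices to bound $\E\Delta(|\xi_1|)$.

Fix an integer $m\ge1$, and put $D=m+d-1\ge d$. Let $g,g_2,\dots,g_n$ be independent standard normal vectors in $\R^D$, and write $\mathbf g=(g_2,\dots,g_n)$. Let $a=(\1(\ip g{g_j}\ge d\tau))_{j\ge2}$, and let $p_m$ be the mean of an entry of $a$. The coordinates $g(k)$ are independent of each other and of $\mathbf g$, so
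\[
I\big(g(k);a\mid\mathbf g,g(1),\dots,g(k-1)\big)=I\big(g(k);a,\mathbf g,g(1),\dots,g(k-1)\big).
\]
By symmetry among the coordinates, these mutual informations are nondecreasing in $k$. Their sum over $k\le D$ is at most the entropy of $a$, and hence at most $nh(p_m)$. For $g'=(g(1),\dots,g(m))$ we deduce
\[
I(g';a\mid\mathbf g)\le\frac md\,nh(p_m).
\]

Compare the law of $a$ given $(\mathbf g,g')$ with the same law at $(\mathbf g,-g')$, passing through the law of $a$ given $\mathbf g$. By Pinsker's inequality, their expected total variation distance is at most $\sqrt{2I(g';a\mid\mathbf g)}$. Given $g'$, the first $m$ coordinates contribute independent $N(0,\|g'\|^2)$ variables to the inner products $\ip g{g_j}$. In the original model with $\xi_1=b$, the first coordinate contributes independent $N(0,d^2vb^2)$ variables to $d\ip{y_1}{y_j}$. The remaining $d-1$ coordinates have the same law in both models. Therefore
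\begin{equation}\label{chi}
\E\,\Delta\Big(\frac{\|g'\|}{d\sqrt v}\Big)\le\sqrt{\frac{2m}d\,nh(p_m)}.
\end{equation}

We now randomize $m$. Let $\lambda=(dv)^2\ge1$ and $m=1+2k$, where $k$ is negative binomial with generating function $\E z^k=(\lambda-(\lambda-1)z)^{-1/2}$. For $u\ge0$,
\[
\E e^{-u\|g'\|^2}=\E(1+2u)^{-1/2-k}=(1+2\lambda u)^{-1/2}.
\]
So $\|g'\|^2$ has the law of $\lambda\chi_1^2$, and $\|g'\|/(d\sqrt v)$ has the law of $|\xi_1|$. In particular $\E m=\lambda$ and $\E p_m=\bar p$. We average \eqref{chi} over $m$, using Cauchy--Schwarz and the concavity of $h$. This gives $\E\Delta(|\xi_1|)\le\sqrt{2\lambda nh(\bar p)/d}$, as claimed.
\end{proof}

Let $\sigma^2=\min(\mu^2/4,\,c/\sqrt{dnp\ell})$, with $c$ small. The second quantity in \eqref{two} has order $n\sigma^2$. Let $C_2$ be a large constant. If $\sigma^2\le C_2/d$, then $n\sigma^2$ is at most a constant times the first quantity, and we are done. So assume $\sigma^2>C_2/d$.

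Take $x\sim N(0,\sigma^2I_n)$. Since $np\ge L^3$, this cloud is admissible w.o.p. The noisy points are as in Lemma \ref{lem:sign}, with $v=\sigma^2+1/d\le2\sigma^2$ and $\bar p\le p$. As $h(p)\ls p\ell$, the bound in the lemma is at most $0.01$ for $c$ small.

Let $T=T(A)$ be a best rank-one approximation to $\tilde\Gamma$ in operator norm. The law of $\xi$ is invariant under sign changes, so the lemma implies that for $i\ne j$,
\[
\P(T_{ij}\xi_i\xi_j>0)\le\P(T_{ij}\xi_i\xi_j<0)+0.01.
\]
Also $\P(|\xi_i|<\sqrt v/10)\le0.08$. Hence $|T_{ij}-\xi_i\xi_j|\ge v/100$ with probability at least $1/4$. It follows that, with probability at least $1/8$, this inequality holds for at least one eighth of the pairs. On that event,
\[
c_2n\sigma^2\le\|T-\xi\xi^\top\|_F\le\sqrt2\,\|T-\xi\xi^\top\|\le2\sqrt2\,\|\tilde\Gamma-\xi\xi^\top\|
\]
for an absolute constant $c_2>0$.

With probability $1-o(1)$ we have $\|\xi-Hx\|\le2\sqrt{n/d}+o(\sigma\sqrt n)$ and $\|\xi\|,\|x\|\le2\sigma\sqrt n$. For $C_2$ large, this gives $\|\xi\xi^\top-\Gamma\|\le c_2n\sigma^2/10$. So with probability at least $1/10$, the cloud is admissible and $\|\tilde\Gamma-\Gamma\|\gtrsim n\sigma^2$. The same then holds for some fixed admissible cloud.\qed

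\section{Generalization to Stronger Signals}

We prove Theorem \ref{thm:cap}. Put $K=\sqrt dR^2$.

\subsection{Recovery below the cap}
The estimator is an analogue of those used for one-bit matrix completion \cite{DPBW,CZ}, with the matching loss of \cite{AHW} in place of the likelihood. Let $\mathcal F$ be an antiderivative of $\Phi$. Let $\check U$ minimize the convex function
\[
\mathcal L(U)=\sum_{i,j}\big(\mathcal F(U_{ij}-\hat t)-A_{ij}U_{ij}\big)
\]
over symmetric $U$ with $\gamma_2(U)\le4K$. Set $\check\Gamma=d^{-1/2}H\check UH$.

We have $c_0/\sqrt\ell\le K\le\sqrt L$. So Lemma \ref{lem:param} applies, and $U_*$ is feasible by \eqref{feas}. The gradient of $\mathcal L$ at $U_*$ is $-W$. On the feasible set, $\mathcal L$ is strongly convex with modulus $\phi_{\min}=\phi(|\hat t|+4K)$. By \eqref{gamma2},
\[
\tfrac12\phi_{\min}\|\check U-U_*\|_F^2\le\ip W{\check U-U_*}\le8nK\|W\|.
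\]

The upper bound on $R$ gives $K\sqrt\ell+K^2\le2c_1\log N$. By Lemma \ref{lem:param} and \eqref{s}, both $\phi_{\min}$ and $\phi(s)$ are therefore within a factor $CN^{Cc_1}$ of $p\sqrt\ell$. Proposition \ref{prop:conc} yields
\[
\frac{\|\check U-U_*\|_F^2}{(nK)^2}\ls\frac{N^{Cc_1}}K\Big(\frac1{\sqrt{np}}+R+\frac1{\sqrt d}\Big)\ls N^{Cc_1-5/24}.
\]
In the last step we used $1/K\ls\sqrt L\le\min((np)^{1/6},d^{1/12})$ and $R/K=d^{-1/4}K^{-1/2}$. For $c_1$ small, the right side is at most $N^{-1/5}$. Finally, the Frobenius form of \eqref{target} gives $\|HU_*H-\sqrt d\,\Gamma\|_F\ls d^{-1/3}nK$. This proves (a).\qed

\subsection{Impossibility above the cap}
The obstruction is that some vertices become isolated. This effect was noted in \cite{BCP}, and was used in \cite{FZ} to rule out exact clustering at a much larger signal strength.

We again place the cloud on the first axis. Let $m=\lfloor n/400\rfloor$. For $\omega\in\{\pm1\}^m$, set $x_i=-x_{m+i}=\omega_iR/2$ for $i\le m$. Split the other points evenly between $R$ and $-R$, with one point at $0$ if $n$ is odd. These clouds are centered. They are also permutations of one another, so they share the same threshold $t$.

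At least a $0.494$ fraction of all pairs have $\Theta_{ij}=K$. With $a=t-K$, \eqref{uncond} therefore gives $\Psi(a)\le p/0.493$. In particular $a\ge-C$. We claim that, for $C_1$ large,
\begin{equation}\label{iso}
t-K/2=a+K/2\ge\sqrt{2L}.
\end{equation}
If $a\le\sqrt L$, then $p\ge n^{-1/2-o(1)}$. Hence $K\ge C_1\sqrt L/3$, and \eqref{iso} follows. If $\sqrt L<a<\sqrt{2L}$, then $e^{-a^2/2}\ls p\sqrt L$. Since $np\ge L^3$, this gives $2L-a^2\le3\log(np)$, and so
\[
\sqrt{2L}-a\le3\log(np)/\sqrt L\le K/2.
\]
The case $a\ge\sqrt{2L}$ is immediate.

For $i\le2m$ and all $j$ we have $\Theta_{ij}\le K/2$. By \eqref{iso} and \eqref{uncond}, vertex $i$ has expected degree $O(n\Psi(\sqrt{2L}))=o(1)$. If we change one sign $\omega_i$ and keep the noise fixed, the graph is therefore unchanged with probability $1-o(1)$. Consequently, for uniform $\omega$, any estimate $\hat\omega(A)$ has expected Hamming error at least $(1/2-o(1))m$. The error is then at least $m/4$ with probability at least $1/4$.

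Choose $\hat\omega$ so that its Gram matrix $\Gamma_{\hat\omega}$ is closest to $\tilde\Gamma$. On the last event, \eqref{sep} gives
\[
2\|\tilde\Gamma-\Gamma_\omega\|\ge\|\Gamma_{\hat\omega}-\Gamma_\omega\|\gtrsim nR^2.
\]
This proves (b).\qed

\appendix
\section{Parameter Estimation Proofs}\label{app}

\begin{lemma}\label{lem:link}
Let $d\ge L^6$, $\rho\le1/L$ and $t\in\R$, and put $\varepsilon=\rho^2+L/d$. Whenever $\max_i|r_i-1|\le C\sqrt{L/d}$, we have for all $i\ne j$
\begin{equation}\label{cond}
\big|\E[A_{ij}\mid r]-\Phi\big(M_{ij}/(r_ir_j)\big)\big|\ls(1+|M_{ij}|)\phi(M_{ij})\,\varepsilon+n^{-20}.
\end{equation}
Moreover,
\begin{equation}\label{uncond}
\P(A_{ij}=1)=(1+o(1))\Phi(M_{ij})+O(n^{-20}).
\end{equation}
\end{lemma}

\begin{proof}
Let $F_d$ be the distribution function of $\sqrt d$ times a coordinate of a uniform unit vector in $\R^d$. It is symmetric, and $1-F_d(x)\le e^{-x^2/2}$ for $x\ge0$. Its density is proportional to $(1-x^2/d)^{(d-3)/2}$, and equals $\phi(x)(1+O((1+x^4)/d))$ for $|x|\le11\sqrt L$. Integrating over the tail gives
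\begin{equation}\label{Fd}
|F_d(x)-\Phi(x)|\ls(1+|x|)^3\phi(x)/d+n^{-50}\qquad(|x|\le11\sqrt L).
\end{equation}

Write $m=M_{ij}$ and $\eta=\sqrt d\ip{x_i}{z_j}$. Integrating over the direction of $z_i$,
\[
\E[A_{ij}\mid r,z_j]=F_d\Big(\frac{m+\eta}{r_i\|y_j\|}\Big).
\]
Given $r$, the second condition in the event $\cG_j$ of \eqref{good} holds w.o.p. and is invariant under $z_j\mapsto-z_j$. When it holds, $|\eta|\ls L^{-1/2}$ and $\|y_j\|=r_j(1+O(\varepsilon))$.

If $|m|>10\sqrt L$, all the probabilities in \eqref{cond} and \eqref{uncond} are within $O(n^{-20})$ of $\1(m>0)$. Otherwise the argument of $F_d$ equals
\[
\frac m{r_ir_j}+\frac\eta{r_ir_j}+O((1+|m|)\varepsilon).
\]
It lies within $O(L^{-1/2})$ of $m$, where $\phi$ is comparable to $\phi(m)$. Apply \eqref{Fd}, and expand $\Phi$ to second order around $m/(r_ir_j)$. The term linear in $\eta$ has mean zero by symmetry, and $\E[\eta^2\mid r]\ls\rho^2$. This proves \eqref{cond}.

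For \eqref{uncond}, note that $(1+|m|)\phi(m)\ls L\Phi(m)$ when $|m|\le10\sqrt L$. So the error in \eqref{cond}, and the error from replacing $r_ir_j$ by one, are both $O(L(\varepsilon+\sqrt{L/d})\Phi(m)+n^{-20})$. Finally, $L(\varepsilon+\sqrt{L/d})=o(1)$, and the condition on $r$ holds w.o.p.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:param}]
The bound on the $r_i$ is Gaussian concentration. We have $\rho^2\le\sqrt{L/d}\le L^{-2}$ and $|\Theta_{ij}|\le K$. Averaging \eqref{uncond} over all pairs gives
\[
\Psi(t+K)\le(1+o(1))p,\qquad \Psi(t-K)\ge(1-o(1))p.
\]
Since $-(\log\Psi)'(x)\asymp1+x$ for $x\ge0$, we have $\Psi^{-1}((1+o(1))p)=t_p+o(\ell^{-1/2})$. This proves the estimate for $t$, and reduces the estimate for $\hat t$ to the one for $\hat p$.

Partition the pairs of vertices into at most $n$ matchings. Within a matching the edge indicators are independent. By Bernstein's inequality, a matching with $m$ expected edges deviates from its mean by $O(\sqrt{mL}+L)$ w.o.p. By Cauchy--Schwarz, the total deviation is $O(\sqrt{n^3pL}+nL)=o(n^2p)$.
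\end{proof}

\end{document}
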